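\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{All Information--Estimation Curves of a Degraded Family of
Finite--Input Channels, and a Converse to the I--MMSE Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source vector with an arbitrary distribution over a finite alphabet is observed
through a memoryless channel. The channel ranges over a degraded one--parameter
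family that starts at the useless channel, and whose mutual information is
continuously differentiable and strictly increasing. We give a single--letter
characterization of all the pairs of curves that the mutual information and the
minimum mean square error (MMSE) per letter can trace in the limit of large
dimension. Every such pair is attained by concatenated superposition codes. We
then prove a converse to the I--MMSE relation. If no channel in the family is
noiseless, the limiting MMSE curve determines the limiting information curve, by
a rule of any form, if and only if the channels are equivalent to additive white
Gaussian noise channels. Under one further smoothness condition, the same is true
in the opposite direction, and we find the exact factor by which the MMSEs of two
sources with the same information curve can differ. For a general loss with
non--vanishing risk, such relations hold exactly for L\'evy channels, each with
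its own Bayes envelope. If the optimum estimator is the conditional mean, only
combinations of Gaussian and Poisson channels remain.\\

\noindent
{\bf Index Terms:} Minimum mean square error, mutual information, I--MMSE
relation, degraded channels, superposition codes, L\'evy channels, phase
transitions.
\end{abstract}

\section{Introduction}

Identities that tie information measures to estimation errors have been studied
intensively since Guo, Shamai and Verd\'u \cite{GSV05} found the I--MMSE
relation. It states that in the additive white Gaussian noise (AWGN) channel, the
derivative of the mutual information with respect to the signal--to--noise ratio
(SNR) is half the minimum mean square error (MMSE), whatever the source.

Counterparts were later found for the Poisson channel, by Guo, Shamai and Verd\'u
\cite{GSV08} and by Atar and Weissman \cite{AW12}, and for exponential families
of L\'evy processes, by Jiao, Venkat and Weissman \cite{JVW17}. Each of these
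channels comes with its own loss function. Verd\'u \cite{Verdu10} treated
mismatched estimation. For general channels, Palomar and Verd\'u \cite{PV07} and
M\'easson, Montanari, Richardson and Urbanke \cite{MMRU09} expressed the
derivative of the mutual information through posterior distributions, but these
expressions are not the error under a fixed loss. A second line of work computes
entire MMSE curves in the AWGN channel. Peleg, Sanderovich and Shamai
\cite{PSS07} did so for good codes. Merhav, Guo and Shamai \cite{MGS10} did so
for hierarchical codes, which have several phase transitions. Bustin and Shamai
\cite{BS13} showed that Gaussian superposition codes have the largest rate under
MMSE constraints at lower SNRs.

Our starting point is the paper of Merhav \cite{Merhav09}. Because the known
identities cover only special channels, he proposed to obtain the conditional
mean and the MMSE from derivatives of a perturbed partition function. He derived
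in this way formulas of single--letter type for a random code and for certain
mean--field models. Two questions underlie that program. How general are such
single--letter formulas? And is it really necessary to go beyond the mutual
information, or could a sufficiently elaborate relation recover the MMSE from it
for other channels too? We answer both questions for finite input alphabets and
for the degraded families that are called admissible in Section 2.

The idea is to describe a source by the distribution of the posterior of one
letter given the outputs of all the other letters. As the channel improves, this
distribution increases in the convex order, and this turns out to be the only
constraint on it. The results are as follows.
\begin{enumerate}
\item The limiting information and risk curves of arbitrary sources are exactly
those generated, through single--letter formulas, by increasing families of
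distributions on the simplex (Theorem \ref{thm:all}). In this sense, the
hierarchical codes of \cite{MGS10}, built on general auxiliary variables, already
display every phase diagram that any source can have.
\item Suppose that, for scalar inputs, the derivative of the mutual information
is proportional to the Bayes risk of a fixed loss. Then the family is a L\'evy
channel, and for the squared error it is the AWGN channel (Theorem
\ref{thm:scalar}). This result needs no degradedness.
\item Allowing relations of arbitrary form, including non--linear ones that
involve the whole curve, adds no further channels (Theorem \ref{thm:main}). For
the other families, we find the exact factor by which the information curve
leaves the risk undetermined (Theorem \ref{thm:factor}). Here the risk is assumed
not to vanish, and the statements on recovering the risk from the information use
a bounded variation condition.
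\end{enumerate}
Proposition \ref{prop:basic} below is, in substance, the generalized area theorem
of \cite{MMRU09}, and the direct identity for L\'evy channels is of the kind
proved in \cite{GSV05,GSV08,AW12,JVW17}. We include short derivations of both.
The contribution is the converse to each, and we know of no earlier version of
either converse for general channels.

Section 2 fixes notation. Section 3 characterizes the curves, and Section 4
proves the converse to the I--MMSE relation. Section 5 contains examples, and
Section 6 concludes.

\section{Notation Conventions and Preliminaries}

Random variables are denoted by capital letters and $n$--vectors by bold letters.
Logarithms are natural. The input alphabet $\calX\subset\mathbb{R}$ is finite, of
size $q\ge 2$. The simplex of distributions on $\calX$ is $\Delta$, the uniform
distribution is $u$, the point mass at $x$ is $e_x$, and the entropy is $H(p)$.
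For a measure $\nu$ on $\Delta$ we write $\nu(f)=\int f\,\dd\nu$. The Dirac
measure at $p\in\Delta$ is $\delta_p$.

Channels have input alphabet $\calX$ and arbitrary standard Borel output spaces.
The mutual information of $W$ under the input distribution $p$ is $I(p,W)$. A
channel is {\it useless} if its output is independent of its input, and {\it
noiseless} if its output determines its input. We write $V\equiv W$, and call the
channels {\it equivalent}, if each is a degraded version of the other. The
channel $V\otimes W$ provides conditionally independent outputs of $V$ and $W$
for the same input letter.

For $f\in C(\Delta)$, let $T_Wf(p)=\bE f(P_{X|Y})$, where $X\sim p$ and $Y$ is
the output of $W$. Two Bayes updates can be made in either order, so
\begin{equation}
\label{commute}
T_{V\otimes W}=T_VT_W=T_WT_V,\qquad I(p,W)=H(p)-T_WH(p).
\end{equation}
A loss function $\ell(x,a)\ge0$ enters only through its {\it Bayes envelope}
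$\phi(p)=\inf_a\sum_xp_x\ell(x,a)$. We always assume that $\inf_a\ell(x,a)=0$ for
every $x$, and that $\phi$ is finite, continuous and not identically zero. The
Bayes risk is $T_W\phi(p)$. It is concave in $p$ and vanishes at the vertices of
$\Delta$. For the squared error, $\phi(p)=\mathrm{Var}_p\{X\}$ and the Bayes risk
is the MMSE.

Let $r_x$ be the density of $W(\cdot|x)$ with respect to the output distribution
induced by $u$, and let $\mu_W$ be the law of $r=(r_x)$ under that distribution.
It is a probability measure on the compact set $\calR=\{r\ge0:\sum_xr_x=q\}$,
with mean $\one=(1,\ldots,1)$. Since $r$ is a sufficient statistic, $\mu_V=\mu_W$
implies $V\equiv W$ \cite{Blackwell53}. We have
\begin{align}
T_Wf(p)&=\int(p\cdot r)\,f\Big(\Big(\frac{p_xr_x}{p\cdot r}\Big)_x\Big)\,\mu_W(\dd r),
\label{Tint}\\
I(p,W)&=\int j(p,r)\,\mu_W(\dd r),\qquad
j(p,r)=\sum_xp_xr_x\ln r_x-(p\cdot r)\ln(p\cdot r).\label{jdef}
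\end{align}
Both integrands are continuous on $\Delta\times\calR$. Jensen's inequality, the
bound $s\ln s-s+1\le(s-1)^2$, and Pinsker's inequality give
\begin{equation}
\label{jbounds}
0\le j(p,r)\le\|r-\one\|^2,\qquad j(u,r)\ge\frac{\|r-\one\|^2}{2q^2}.
\end{equation}

For $p$ in the interior of $\Delta$ and $\sum_xz_x=0$,
\begin{equation}
\label{hess}
\frac{\partial^2}{\partial\epsilon^2}\,j(p+\epsilon z,r)
=-\frac{(z\cdot r)^2}{p\cdot r+\epsilon\,z\cdot r}.
\end{equation}
At $\epsilon=0$, the integral of the right--hand side is minus a Fisher
information, of the kind that is related to the MMSE in \cite{Merhav09}. The
higher derivatives contain much more. Take $p=u$, so that $p\cdot r=1$. The
Taylor coefficients of $I(u+\epsilon z,W)$ then give all the moments of order at
least two of the bounded variable $z\cdot r$, whose mean is zero. They determine
the law of $z\cdot r$ for each $z$, and hence they determine $\mu_W$. This
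argument applies to every probability measure on $\calR$ with mean $\one$. These
measures form a weakly compact set, so convergence of the information functions
forces weak convergence of the measures. We have shown the following fact, for
which we claim no novelty.

\begin{lemma}
\label{lem:unique}
If $I(p,V)=I(p,W)$ for all $p$, then $V\equiv W$. If $I(p,W_t)$ is continuous in
$t$ for every $p$, then $\mu_{W_t}$ is weakly continuous, and $T_{W_t}f(p)$ is
jointly continuous in $(t,p)$ for every $f\in C(\Delta)$.
\end{lemma}

A family $\{W_t,\ 0\le t\le1\}$ is called {\it admissible} if:
\begin{enumerate}
\item[(A1)] $W_0$ is useless, and $W_s$ is a degraded version of $W_t$ whenever $s<t$;
\item[(A2)] $g_t(p)=\partial I(p,W_t)/\partial t$ exists and is continuous on
$[0,1]\times\Delta$, and $I(u,W_t)$ is strictly increasing.
\end{enumerate}
For $s<t$, we realize the outputs as a Markov chain $X\to Y_t\to Y_s$. The
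difference $I(p,W_t)-I(p,W_s)=I(X;Y_t|Y_s)$ is concave in $p$, because
$I(X;Y_t|Y_s,U)\le I(X;Y_t|Y_s)$ whenever $U\to X\to Y_t\to Y_s$. Thus $g_t$ is
concave and non--negative, and it vanishes at the vertices. A non--negative
concave function on $\Delta$ is positive throughout the interior if it is
positive at $u$, and otherwise it is zero. We write $m_t=T_{W_t}\phi$ for the
scalar Bayes risk.

A {\it source} is a random vector $\bX\in\calX^n$ with an arbitrary distribution.
It is a {\it code} if it is a function of a uniformly distributed message. Its
{\it marginal} is $\frac1n\sum_iP_{X_i}$. Let $\bY_t$ be the result of passing
its letters independently through $W_t$. Define
$$I_n(t)=\frac1nI(\bX;\bY_t),\qquad
M_n^f(t)=\frac1n\sum_{i=1}^n\bE f(P_{X_i|\bY_t}),\qquad M_n(t)=M_n^\phi(t).$$
We call $I_n$ the {\it information curve} and $M_n$ the {\it risk curve}. For the
squared error, $M_n$ is the MMSE per letter. As $f$ varies, $M_n^f$ also
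specifies the average distribution of the conditional mean estimator.

\section{Single--Letter Relations for Arbitrary Sources}

We first derive formulas that every source satisfies. We then show that they are
the only constraints, and finally specialize to finitely many channels. In the
first two subsections, $\{W_t\}$ is an admissible family.

\subsection{Basic Relations}

For probability measures on $\Delta$, write $\nu\preceq\nu'$ if
$\nu(f)\le\nu'(f)$ for every continuous convex $f$. By Strassen's theorem
\cite{Strassen65}, $\nu_1\preceq\cdots\preceq\nu_k$ if and only if these are the
marginal laws of a martingale. A {\it profile} is a family
$\nu=\{\nu_t,\ 0\le t\le1\}$ with $\nu_s\preceq\nu_t$ for $s<t$. Its members have
a common mean, which we call the mean of $\nu$. Some countable set of convex
functions has a dense linear span in $C(\Delta)$. Therefore a profile has
one--sided weak limits, and it is weakly continuous outside a countable set. Define
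\begin{equation}
\label{single}
I_\nu(t)=\int_0^t\nu_s(g_s)\,\dd s,\qquad
M_\nu^f(t)=\nu_t(T_{W_t}f),\qquad M_\nu(t)=\nu_t(m_t).
\end{equation}

Given a source, let $\pi_{i,t}$ be the posterior of $X_i$ given all the
components of $\bY_t$ except the $i$--th. Let $\nu_t$ be the average over $i$ of
the laws of $\pi_{i,t}$. By degradedness, $\pi_{i,s}$ is a conditional
expectation of $\pi_{i,t}$ for $s<t$, so $\nu$ is a profile. The full posterior
$P_{X_i|\bY_t}$ is the Bayes update of $\pi_{i,t}$ by the $i$--th output. Hence
$M_n^f=M_\nu^f$.

Now fix $s<t$, and replace the components of $\bY_s$ by those of $\bY_t$ one at a
time. By the chain rule, the $i$--th replacement increases the mutual information by
$$\bE\{I(\pi,W_t)-I(\pi,W_s)\}=\int_s^t\bE g_\tau(\pi)\,\dd\tau,$$
where $\pi$ is the posterior of $X_i$ given the other current outputs. The law of
$\pi$ lies between those of $\pi_{i,s}$ and $\pi_{i,t}$ in the convex order.
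Since $g_\tau$ is concave,
$$\int_s^t\nu_t(g_\tau)\,\dd\tau\le I_n(t)-I_n(s)\le\int_s^t\nu_s(g_\tau)\,\dd\tau.$$
Thus $I_n$ is Lipschitz, with a constant that does not depend on the source, and
its derivative is $\nu_t(g_t)$ at every continuity point of $\nu$. We summarize
this as follows.

\begin{proposition}
\label{prop:basic}
For an admissible family and any source, there is a profile $\nu$, whose mean is
the marginal of the source, such that $I_n=I_\nu$ and $M_n^f=M_\nu^f$ for all
$f\in C(\Delta)$.
\end{proposition}

\subsection{Every Profile Is Attained}

We say that a sequence of sources {\it realizes} $\nu$ if three conditions hold.
The marginals converge to the mean of $\nu$. The curves $I_n$ converge uniformly
to $I_\nu$. Finally, $M_n^f(t)\to M_\nu^f(t)$ for every $f\in C(\Delta)$ and every
continuity point $t\in(0,1)$ of $\nu$.

Consider any sequence of sources, with the profiles $\nu^{(n)}$ of Proposition
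\ref{prop:basic}. Apply Helly's selection theorem to the monotone functions
$t\mapsto\nu_t^{(n)}(f)$, for countably many convex $f$ with a dense span. Along
a subsequence, $\nu_t^{(n)}$ converges weakly for every $t$. The limit is a
profile, and by bounded convergence the subsequence realizes it.

In the other direction, fix a profile $\nu$. We construct codes that realize it,
in five steps.

\paragraph{Step 1: reduction to finitely many numbers.}
It suffices to approximate, with any prescribed accuracy and by one code of some
length, the mean of $\nu$ and finitely many of the numbers $I_\nu(s)$ and
$M_\nu^f(s)$ with $0<s<1$. Indeed, concatenating independent copies and padding
with a constant letter gives such codes of every large length. A diagonal
argument then gives convergence on a countable dense set of values of $s$, for
countably many convex $f$ with a dense span. For convex $f$, the function $M_n^f$
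is non--decreasing, and $M_\nu^f$ is continuous wherever $\nu$ is, by Lemma
\ref{lem:unique}. So the convergence extends to all continuity points in $(0,1)$,
and then to all $f$. The convergence of $I_n$ is uniform because these functions
have a common Lipschitz constant.

\paragraph{Step 2: auxiliary variables.}
Choose
$$0=t_0<t_1<\tau_1<t_2<\cdots<t_k<\tau_k<t_{k+1}=1,$$
where the $\tau_l$ include the prescribed values of $s$. Replace $\nu_t$ by
$\nu_{\tau_l}$ on $[t_l,t_{l+1})$, and by the Dirac measure at its mean on
$[0,t_1)$. By bounded convergence, the change in $I_\nu$ tends to zero with the
mesh.

Let $\pi_1,\ldots,\pi_k$ be a martingale with the laws $\nu_{\tau_l}$. Given the
martingale, draw $X$ from $\pi_k$. Partition $\Delta$ into finitely many cells of
small diameter, and let $U_l$ list the cells that contain $\pi_1,\ldots,\pi_l$.
Then $P_{X|U_l}=\bE\{\pi_l|U_l\}$ is within one cell diameter of $\pi_l$.

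We make one more small change. With probability $\eta>0$, use the following
experiment instead. Draw $X\sim u$ and an independent $J$ uniform on
$\{1,\ldots,k+1\}$. Let $U_l$ record that this experiment is in force, together
with the pair $(J,X)$ if $J\le l$. In both cases, let $U_0$ be constant and
$U_{k+1}=(U_k,X)$. Each $U_{l-1}$ is a function of $U_l$. For $s<t$ and
$1\le l\le k+1$,
\begin{equation}
\label{strict}
I(U_l;Y_t|U_{l-1})-I(U_l;Y_s|U_{l-1})=I(U_l;Y_t|Y_s,U_{l-1})
\ge\frac{\eta}{k+1}\,[I(u,W_t)-I(u,W_s)]>0.
\end{equation}
The inequality follows by conditioning on whether the second experiment is in
force with $J=l$, which is an event determined by $U_l$.

The functions $g$ and $T_{W_s}f$ are uniformly continuous, so these changes have
an arbitrarily small effect. We may therefore assume that $\nu_t$ is the law of
$P_{X|U_l}$ on $[t_l,t_{l+1})$, that (\ref{strict}) holds, and that no prescribed
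$s$ is one of the $t_l$.

\paragraph{Step 3: the code.}
We use a superposition code \cite{Bergmans73} with the rates
$$R_l=I(U_l;Y_{t_l}|U_{l-1}),\qquad l=1,\ldots,k+1.$$
Each node at level $l-1$ of a tree has $\lceil e^{nR_l}\rceil$ children. Given
the word of the parent, the words of the children are drawn independently, letter
by letter, from $P_{U_l|U_{l-1}}$. Call this random codebook $\calC$. A uniform
message $(K_1,\ldots,K_{k+1})$ selects a path with the words
$\bU_1,\ldots,\bU_{k+1}$, and $\bX$ is read from $\bU_{k+1}$. Averaged over
$\calC$, the letters along this path are independent copies of
$(U_1,\ldots,U_{k+1})$.

Fix $h\in\{0,\ldots,k\}$ and $t\in(t_h,t_{h+1})$, and let
$S=(\calC,K_1,\ldots,K_h)$. By (\ref{strict}),
\begin{equation}
\label{rates}
R_l<I(U_l;Y_t|U_{l-1})\quad(l\le h),\qquad R_l>I(U_l;Y_t|U_{l-1})\quad(l>h).
\end{equation}
By the first set of inequalities, successive decoding recovers $K_1,\ldots,K_h$
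from $(\bY_t,\calC)$ with an error probability $\epsilon_n\to0$. Indeed, at level
$l$ the incorrect children are conditionally independent of $\bY_t$ given
$\bU_{l-1}$, so the usual random coding bound applies.

For the remaining levels, let $V$ be any channel whose output $Z$ satisfies
$R_l\ge I(U_l;Z|U_{l-1})$ for all $l>h$. We claim that
\begin{equation}
\label{cover}
I(\bX;\bZ|S)=nI(X;Z|U_h)-o(n).
\end{equation}
The difference $nI(X;Z|U_h)-I(\bX;\bZ|S)$ equals
$\bE\ln[P(\bZ|S)/P(\bZ|\bU_h)]\ge0$, where $P(\bZ|\bU_l)=\prod_iP(Z_i|U_{l,i})$.
The numerator is the average likelihood of the leaves below the node
$(K_1,\ldots,K_h)$. Condition on the transmitted path and on $\bZ$. The leaves
that share exactly $l$ levels with this path make up a fraction at most
$e^{-n(R_{h+1}+\cdots+R_l)}$ of those leaves, and each has expected likelihood
$P(\bZ|\bU_l)$. Jensen's inequality, used as in \cite{HK13}, bounds the difference by
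$$\bE\ln\sum_{l=h}^{k+1}e^{D_l}\le\ln(k+2)+\sum_{l=h}^{k+1}\bE\max\{D_l,0\},
\qquad D_l=\ln\frac{P(\bZ|\bU_l)}{P(\bZ|\bU_h)}-n(R_{h+1}+\cdots+R_l).$$
By the law of large numbers, $D_l/n$ converges in $L^1$ to
$I(U_l;Z|U_h)-(R_{h+1}+\cdots+R_l)\le0$. This proves (\ref{cover}).

\paragraph{Step 4: the information and the posteriors.}
By Fano's inequality and (\ref{cover}) with $V=W_t$,
$$\frac1nI(\bX;\bY_t|\calC)\to\sum_{l=1}^hR_l+I(X;Y_t|U_h).$$
Substitute $R_l=I(X;Y_{t_l}|U_{l-1})-I(X;Y_{t_l}|U_l)$ and regroup. The limit becomes
$$\sum_{l=0}^{h-1}\big[I(X;Y_{t_{l+1}}|U_l)-I(X;Y_{t_l}|U_l)\big]
+I(X;Y_t|U_h)-I(X;Y_{t_h}|U_h)=I_\nu(t).$$

To obtain the posteriors we perturb the model, as in \cite{Merhav09}. The
perturbation here is a sparse revelation of the input, as in \cite{Montanari08},
rather than an external field. Let $O$ equal $X$ with probability $\alpha$, and
be an erasure otherwise. Adding $O$ to the output increases each mutual
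information by at most $\alpha\ln q$. So, by (\ref{rates}), equation
(\ref{cover}) also holds for $Z=(Y_t,O)$ if $\alpha>0$ is small. Subtracting the
two versions of (\ref{cover}), we get
$$n\alpha H(X|Y_t,U_h)+o(n)=I(\bX;\bO|\bY_t,S)\le\alpha\sum_{i=1}^nH(X_i|\bY_t,S).$$
Since $U_{h,i}$ is a function of $S$, this says that
$\sum_iI(X_i;\bY_t,S|Y_{t,i},U_{h,i})=o(n)$. By Pinsker's inequality, the average
$L^1$ distance between $P_{X_i|\bY_t,S}$ and $P_{X_i|Y_{t,i},U_{h,i}}$ tends to zero.

Next, inserting the decoded messages into $P_{X_i|\bY_t,S}$ changes it by at most
$2\epsilon_n$ in expected $L^1$ norm, and it produces a function of
$(\bY_t,\calC)$. Hence $P_{X_i|\bY_t,S}$ is within $4\epsilon_n$ of its
conditional expectation $P_{X_i|\bY_t,\calC}$. Altogether,
\begin{equation}
\label{post}
\frac1n\sum_{i=1}^n\bE\big\|P_{X_i|\bY_t,\calC}-P_{X_i|Y_{t,i},U_{h,i}}\big\|_1\to0.
\end{equation}
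The ensemble average of $M_n^f(t)$ therefore tends to
$\bE f(P_{X|Y_t,U_h})=M_\nu^f(t)$.

\paragraph{Step 5: a deterministic code.}
For a fixed large $n$, there are finitely many codebooks. Concatenate independent
uses of them, in proportions close to their probabilities. The marginal, the
information and the quantities $M_n^f$ of a concatenation are the weighted
averages of those of its parts. So one deterministic code approximates all the
required ensemble averages. We have proved the following.

\begin{theorem}
\label{thm:all}
Let $\{W_t\}$ be admissible. Every sequence of sources has a subsequence that
realizes a profile. Conversely, every profile is realized by a sequence of codes,
one of each length. Hence, up to the values of the risk at countably many points,
the limiting pairs of information and risk curves are exactly
$$t\ \mapsto\ \Big(\int_0^t\nu_s(g_s)\,\dd s,\ \ \nu_t(m_t)\Big),$$
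where $\nu$ ranges over all profiles. The same profile serves all losses.
\end{theorem}

\subsection{Finitely Many Channels}

Let $V_0,V_1,\ldots,V_{k+1}$ be channels with outputs $Y_0,\ldots,Y_{k+1}$.
Suppose that $V_0$ is useless, that each is a degraded version of the next, and
that $I(u,V_l)$ is strictly increasing in $l$. Such a chain lies in an admissible
family. Put $\tau_l=l/(k+1)$. On $[\tau_{l-1},\tau_l]$, let $W_t$ use $V_l$ with
probability $\theta(t)$ and $V_{l-1}$ otherwise, and let it reveal its choice.
Here $\theta$ increases strictly and smoothly from 0 to 1, with zero derivative
at both ends. On this interval,
$$g_t=\theta'(t)\,[I(\cdot,V_l)-I(\cdot,V_{l-1})].$$

The increment of $I_\nu$ over the interval thus depends only on
$\bar\nu_l=\int_{\tau_{l-1}}^{\tau_l}\nu_t\,\theta'(t)\,\dd t$, and
$$\bar\nu_1\preceq\nu_{\tau_1}\preceq\bar\nu_2\preceq\cdots\preceq\nu_{\tau_k}
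\preceq\bar\nu_{k+1}.$$
As in Step 2, such a chain of measures is approximated by the laws of the
posteriors of $X$ given the members of a finite--valued Markov chain.
Conversely, any such chain of measures gives a profile. It takes the value
$\nu_{\tau_l}$ on a small neighborhood of $\tau_l$, and the value $\bar\nu_l$ on
the rest of the $l$--th interval. Let these neighborhoods shrink. Proposition
\ref{prop:basic} and Theorem \ref{thm:all} then give a solution of the entropy
characterization problem \cite[Chap.\ 15]{CK11} for degraded chains, with
estimation errors included.

\begin{corollary}
\label{cor:chain}
For a chain as above, consider the vectors $(I_1,\ldots,I_{k+1},M_1,\ldots,M_k)$
of informations and risks per letter, over all sources of all lengths. Their
closure equals the closure of the set of vectors
$$I_h=\sum_{l=1}^h\big[I(X;Y_l|A_l)-I(X;Y_{l-1}|A_l)\big],\qquad
M_h=\bE\,\phi(P_{X|Y_h,B_h}),$$
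over finite--valued Markov chains
$A_1\to B_1\to A_2\to\cdots\to B_k\to A_{k+1}\to X$, with the channels acting on $X$.
\end{corollary}

For given $B_1,\ldots,B_k$, concavity shows that $I_{k+1}$ is largest when $A_1$
is constant and $A_{l+1}=B_l$. It then equals
$\sum_{l=1}^{k+1}I(B_l;Y_l|B_{l-1})$, with $B_0$ constant and $B_{k+1}=X$. Thus
the optimality of superposition under MMSE constraints, found in \cite{BS13} for
the AWGN channel, holds for every such chain and every loss.

\section{Channels That Admit an Information--Estimation Relation}

We describe the channels for which a relation holds, and show that no others
satisfy a relation of the same form. We then remove the restriction on the form.

\subsection{L\'evy Channels}

Let $b:\calX\to\mathbb{R}^q$, and let $\Lambda$ be a measure on
$\calR\setminus\{\one\}$ with $\int\|r-\one\|^2\Lambda(\dd r)<\infty$. For
$\gamma\ge0$, the {\it L\'evy channel} $L_\gamma$ maps $x$ to two independent
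outputs. One is a Gaussian vector with mean $\gamma b(x)$ and covariance $\gamma$
times the identity. The other is a Poisson point process on
$\calR\setminus\{\one\}$ with intensity $\gamma r_x\Lambda(\dd r)$. These are
infinitely divisible experiments in the sense of statistics \cite{JMS85}. We use
the name of \cite{JVW17} for this wider class. Adding the Gaussian outputs and
superposing the point processes loses no information, so
$L_\gamma\otimes L_{\gamma'}\equiv L_{\gamma+\gamma'}$. The {\it information
rate} of $L$ is
\begin{equation}
\label{rate}
\phi_L(p)=\frac12\,\mathrm{tr}\,\mathrm{Cov}_p\{b(X)\}+\int j(p,r)\,\Lambda(\dd r).
\end{equation}
It is continuous by (\ref{jbounds}). We check that
\begin{equation}
\label{small}
I(p,L_\gamma)\le\gamma\phi_L(p),\qquad
\lim_{\gamma\downarrow0}I(p,L_\gamma)/\gamma=\phi_L(p).
\end{equation}

The mutual information is at most the average divergence from any fixed output
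law. Use the law with Gaussian mean $\gamma\sum_xp_xb(x)$ and Poisson intensity
$\gamma(p\cdot r)\Lambda(\dd r)$. The formulas for Gaussian and Poisson
divergences then give the inequality in (\ref{small}).

For the limit, keep only the points in $\calR_\epsilon=\{\|r-\one\|>\epsilon\}$,
a set of finite measure. The Gaussian output contributes
$\frac\gamma2\mathrm{tr}\,\mathrm{Cov}_p\{b(X)\}+o(\gamma)$ \cite{GSV05}, and the
posterior $p'$ given this output tends to $p$ in probability. The information in
the point process under the prior $p'$ is the integral of $j(p',\cdot)\ge0$,
evaluated at the likelihood ratios with respect to the Poisson process of
intensity $\gamma\Lambda$ on $\calR_\epsilon$. A configuration with the single
point $r$ has likelihood ratios $r_x(1+O(\gamma))$. These configurations alone
contribute $\gamma\int_{\calR_\epsilon}j(p',r)\Lambda(\dd r)+o(\gamma)$, uniformly
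in $p'$. Letting $\gamma\to0$ and then $\epsilon\to0$ proves (\ref{small}).

By the chain rule,
$I(\cdot,L_{\gamma+\gamma'})-I(\cdot,L_\gamma)=T_{L_\gamma}I(\cdot,L_{\gamma'})$.
So, by (\ref{small}), $I(p,L_\gamma)$ is Lipschitz in $\gamma$, with right
derivative $T_{L_\gamma}\phi_L(p)$. This derivative is continuous by Lemma
\ref{lem:unique}. Hence
\begin{equation}
\label{levy}
\frac{\partial}{\partial\gamma}I(p,L_\gamma)=T_{L_\gamma}\phi_L(p).
\end{equation}
If $\Lambda=0$ and $b(x)=(\sqrt2\,x,0,\ldots,0)$, then $L_\gamma$ is equivalent
to the AWGN channel of SNR $2\gamma$, the rate $\phi_L$ is the variance, and
(\ref{levy}) is the I--MMSE relation.

\subsection{The Converse for Scalar Inputs}

Let $\{W_t\}$ be any family of channels, not necessarily degraded. Suppose that
\begin{equation}
\label{relation}
\frac{\partial}{\partial t}I(p,W_t)=c(t)\,T_{W_t}\phi(p)\qquad\mbox{for all }p\in\Delta,
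\end{equation}
on an interval $[t',t'']$, where $c\ge0$ is continuous.

Assume first that $\phi=\phi_L$ for some L\'evy channel. We trade $W$ for $L$
continuously, as in the usual uniqueness proof for semigroups. Fix $p$ and put
$$F(t,\gamma)=I(p,W_t\otimes L_\gamma)=H(p)-T_{L_\gamma}T_{W_t}H(p).$$
Equation (\ref{relation}) holds for every prior, and in particular for the
posterior produced by $L_\gamma$. Similarly, (\ref{levy}) holds for the posterior
produced by $W_t$. The derivatives are bounded, so they can be averaged:
$$\frac{\partial F}{\partial t}=c(t)\,T_{L_\gamma}T_{W_t}\phi(p),\qquad
\frac{\partial F}{\partial\gamma}=T_{W_t}T_{L_\gamma}\phi(p).$$
Both are jointly continuous by Lemma \ref{lem:unique}, and the two operators
commute by (\ref{commute}). Therefore $F(t,\int_t^{t''}c)$ does not depend on
$t$. This holds for every $p$, and Lemma \ref{lem:unique} yields
\begin{equation}
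\label{trade}
W_{t''}\equiv W_{t'}\otimes L_\Gamma,\qquad \Gamma=\int_{t'}^{t''}c(s)\,\dd s.
\end{equation}

Now let $\phi$ be arbitrary. Suppose that (\ref{relation}) holds on $[0,1]$, that
$W_0$ is useless, and that $\gamma(t)=\int_0^tc$ is positive for $t>0$. We show
that $\phi$ must be an information rate. By Lemma \ref{lem:unique},
$T_{W_t}\phi\to\phi$ as $t\downarrow0$. Integrating (\ref{relation}), we get
\begin{equation}
\label{limit}
\phi(p)=\lim_{t\downarrow0}\frac1{\gamma(t)}\int j(p,r)\,\mu_{W_t}(\dd r).
\end{equation}
We follow the classical proof of the L\'evy--Khintchine formula. Let $\sigma_t$ be
the image of the measure $\|r-\one\|^2\mu_{W_t}(\dd r)/\gamma(t)$ under the map
$$r\mapsto(r,\omega),\qquad\omega=\frac{r-\one}{\|r-\one\|}.$$
The range of this map has a compact closure. By (\ref{jbounds}) and (\ref{limit})
with $p=u$, the masses of $\sigma_t$ stay bounded as $t\downarrow0$. So a
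subsequence converges weakly to a finite measure $\sigma$. By Taylor's formula,
$j(p,r)/\|r-\one\|^2$ extends continuously to the closure, with the value
$\frac12\mathrm{Var}_p\{\omega_X\}$ at $(\one,\omega)$. Hence, for every $p$,
$$\phi(p)=\frac12\int_{r=\one}\mathrm{Var}_p\{\omega_X\}\,\dd\sigma
+\int_{r\ne\one}\frac{j(p,r)}{\|r-\one\|^2}\,\dd\sigma.$$
Choose vectors $b(x)$ with the Gram matrix
$\int_{r=\one}\omega_x\omega_{x'}\dd\sigma$, and let $\Lambda$ be the
$r$--marginal of $\|r-\one\|^{-2}\sigma$ on $r\ne\one$. Then $\phi=\phi_L$, and
(\ref{trade}) gives $W_t\equiv L_{\gamma(t)}$.

Finally, suppose that the mean is an optimum estimate under every prior, as it is
for the squared error and for other Bregman losses. Then
$\phi(p)=\sum_xp_x\ell(x,\bE_pX)$ is affine along every direction $z$ with
$\sum_xz_x=\sum_xxz_x=0$. By (\ref{hess}) and (\ref{rate}), the second derivative
of $\phi_L$ at an interior point $p$, along any $z$ with $\sum_xz_x=0$, is
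\begin{equation}
\label{second}
-\Big\|\sum_xz_xb(x)\Big\|^2-\int\frac{(z\cdot r)^2}{p\cdot r}\,\Lambda(\dd r).
\end{equation}
Differentiation under the integral is justified because
$z\cdot r=z\cdot(r-\one)$ and $p\cdot r\ge q\min_xp_x$. Both terms must vanish on
a basis of the directions above. Thus $b(x)$ is affine in $x$, and so is $r_x$
for $\Lambda$--almost every $r$. We collect these conclusions in a theorem.

\begin{theorem}
\label{thm:scalar}
Let $\{W_t,\ 0\le t\le1\}$ be any family of channels on $\calX$ with $W_0$
useless. Let $c\ge0$ be continuous, with $\gamma(t)=\int_0^tc>0$ for $t>0$. Then
(\ref{relation}) holds on $[0,1]$ if and only if there is a L\'evy channel $L$
with $\phi=\phi_L$ and $W_t\equiv L_{\gamma(t)}$ for all $t$. When it holds:
\begin{enumerate}
\item For the squared error, $W_t$ is equivalent to the AWGN channel of SNR $2\gamma(t)$.
\item If the mean is an optimum estimate under every prior, then $L$ is
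equivalent to a scalar AWGN channel together with a Poisson point process whose
intensity is affine in the input. Either part may be absent.
\end{enumerate}
\end{theorem}

For channels with real inputs, the theorem applies to every finite set of input
values. It also gives a converse in the mismatched case. Suppose that for all
input distributions $P\ll Q$, the derivative of the divergence between the
outputs is $c(t)$ times the excess mean square error due to assuming $Q$, as in
\cite{Verdu10}. Taking $P=e_x$ and averaging over $x\sim Q$ gives
(\ref{relation}) for the squared error.

\subsection{Relations of Arbitrary Form}

Theorem \ref{thm:scalar} leaves open the possibility of a more complicated
relation, such as an integral transform of the entire curve. Theorem
\ref{thm:all} allows us to exclude it. In this subsection, the family is
admissible and $m_1(u)>0$. For the squared error, the latter means that $W_1$ is
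not noiseless. It implies that $m_t(p)>0$ for all $t$ and all interior $p$. Some
statements will also use the condition
\begin{enumerate}
\item[(A3)] $t\mapsto g_t(p)$ has bounded variation for every interior $p$.
\end{enumerate}
It holds, for example, if $I(p,W_t)$ is twice continuously differentiable in $t$.

Fix $0<t'<t''<1$, an interior point $p$, and a continuous non--increasing
function $w:[t',t'']\to(0,1/q]$. Define
\begin{equation}
\label{test}
\nu_t^{p,w}=\begin{cases}
\delta_u,&t<t',\\
w(t)\delta_p+\sum_x\big(\frac1q-w(t)p_x\big)\delta_{e_x},&t'\le t\le t'',\\
\frac1q\sum_x\delta_{e_x},&t>t''.
\end{cases}
\end{equation}
This is a profile with mean $u$, since decreasing $w$ spreads mass from $p$ to
the vertices without changing the mean. Outside $[t',t'']$, it does not depend on
$p$ or $w$. Inside, the slope of its information curve is $w(t)g_t(p)$, and its
risk is $w(t)m_t(p)$.

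Let $\psi$ and $\tilde\psi$ be positive continuous functions of bounded variation
on $[t',t'']$. Then $\ln(\tilde\psi/\psi)=\chi-\tilde\chi$, where $\chi$ and
$\tilde\chi$ are continuous and non--increasing. For a small $\epsilon>0$, the
functions $w=\epsilon e^\chi$ and $\tilde w=\epsilon e^{\tilde\chi}$ are allowed in
(\ref{test}), and they satisfy $w\psi=\tilde w\tilde\psi$. Given two interior
points $p$ and $\tilde p$, we use this observation in two ways, with
$\nu=\nu^{p,w}$ and $\tilde\nu=\nu^{\tilde p,\tilde w}$.

First, take $\psi(t)=m_t(p)$ and $\tilde\psi(t)=m_t(\tilde p)$, which are
positive, continuous and monotone. Then $M_\nu=M_{\tilde\nu}$ on all of $[0,1]$,
while on $(t',t'')$,
\begin{equation}
\label{firstpair}
I_\nu'(t)-I_{\tilde\nu}'(t)=M_\nu(t)\left[\frac{g_t(p)}{m_t(p)}-
\frac{g_t(\tilde p)}{m_t(\tilde p)}\right].
\end{equation}
Second, suppose that (A3) holds and that $g_t(u)>0$ on $[t',t'']$. Take
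$\psi(t)=g_t(p)$ and $\tilde\psi(t)=g_t(\tilde p)$. Then $I_\nu=I_{\tilde\nu}$ on
all of $[0,1]$, while on $(t',t'')$,
\begin{equation}
\label{secondpair}
\frac{M_\nu(t)}{M_{\tilde\nu}(t)}=\frac{m_t(p)/g_t(p)}{m_t(\tilde p)/g_t(\tilde p)}.
\end{equation}
Let $\kappa(t)\in[1,\infty]$ be the supremum of the right--hand side over interior
$p$ and $\tilde p$.

No other pair of profiles gives a larger ratio. If $\kappa(t)<\infty$, then
$ag_t\le m_t\le\kappa(t)ag_t$ on $\Delta$ for some $a>0$, by continuity. Two
profiles with the same information curve satisfy $\nu_t(g_t)=\tilde\nu_t(g_t)$ at
every common continuity point. There, $M_\nu(t)\le\kappa(t)M_{\tilde\nu}(t)$. This
proves the next theorem.

\begin{theorem}
\label{thm:factor}
Let $\{W_t\}$ be admissible and satisfy (A3), and let $m_1(u)>0$. Let $0<t<1$ and
$g_t(u)>0$. Consider all pairs of profiles that are continuous at $t$, have the
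same mean and the same information curve on $[0,1]$, and satisfy
$M_{\tilde\nu}(t)>0$. Then
$$\sup\frac{M_\nu(t)}{M_{\tilde\nu}(t)}=\kappa(t)=
\frac{\sup_p\,m_t(p)/g_t(p)}{\inf_p\,m_t(p)/g_t(p)},$$
where $p$ ranges over the interior of $\Delta$.
\end{theorem}

Call a sequence of sources {\it convergent} if its marginal converges, $I_n(t)$
converges for every $t$, and $M_n(t)$ converges for almost every $t$. We say that
{\it the risk determines the information} if any two convergent sequences with
the same limiting marginal, and with the same limiting risk almost everywhere,
have the same limiting information curve. The statement that {\it the information
determines the risk} is defined in the same way. Neither definition places any
restriction on the rule that connects the curves.

By Theorem \ref{thm:all}, the profiles (\ref{test}) are realized by codes. If the
risk determines the information, then (\ref{firstpair}) shows that
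$g_t(p)/m_t(p)$ does not depend on the interior point $p$, for $0<t<1$. If (A3)
holds and the information determines the risk, then (\ref{secondpair}) shows the
same wherever $g_t(u)>0$. At the other values of $t$, the function $g_t$ is zero.
In both cases, continuity gives
\begin{equation}
\label{prop}
g_t=c(t)\,m_t\quad\mbox{on }[0,1]\times\Delta,\qquad c(t)=g_t(u)/m_t(u).
\end{equation}
By (A2), the continuous function $c$ is positive on a dense open set. So Theorem
\ref{thm:scalar} applies, and the family is a L\'evy channel with $\phi_L=\phi$.

Conversely, let $W_t\equiv L_{\gamma(t)}$, with $\phi_L=\phi$ and $\gamma$
increasing. By (\ref{levy}), $I(u,L_\gamma)$ has a continuous derivative, which is
at least $m_1(u)>0$ on $[0,\gamma(1)]$. Hence $\gamma(t)$ is continuously
differentiable, and (\ref{prop}) holds with $c=\gamma'$. Proposition
\ref{prop:basic} then gives $I_n(t)=\int_0^tcM_n$ for every source.

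Finally, an identity $I_n(t)=\int_0^tcM_n$ with a continuous $c$ passes to the
limit, so the risk determines the information. Applied to $n=1$ and the prior
$u$, it shows that $c$ is positive on a dense open set. The limiting information
thus determines the limiting risk almost everywhere on that set. Since the risk
is monotone, it is determined almost everywhere on $[0,1]$. We have arrived at
the main result.

\begin{theorem}
\label{thm:main}
Let $\{W_t\}$ be an admissible family on a finite input alphabet, and let the
loss satisfy $m_1(u)>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] The risk determines the information.
\item[(b)] There is a continuous function $c$ such that
$I_n(t)=\int_0^tc(s)M_n(s)\,\dd s$ for every source of every length.
\item[(c)] There are a L\'evy channel $L$ and an increasing function $\gamma$
such that $\phi=\phi_L$ and $W_t\equiv L_{\gamma(t)}$ for all $t$.
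\end{enumerate}
Under (A3), they are also equivalent to:
\begin{enumerate}
\item[(d)] The information determines the risk.
\end{enumerate}
For the squared error, (c) says that the $W_t$ are equivalent to AWGN channels of
increasing SNR.
\end{theorem}

\section{Examples}

In the examples we use the natural parameter of each channel, on a compact
interval that starts at zero.

\subsection{Example 1 -- The Binary Symmetric Channel}

Let $W_\beta(y|x)=e^{\beta xy}/(2\cosh\beta)$ for $x,y\in\{-1,+1\}$, as in
\cite{Merhav09}, and put $\theta=\tanh\beta$. This family satisfies (A1)--(A3).
For a prior with mean $a$ and the squared error,
$$g_\beta=(1-\theta^2)\big[\beta-a\tanh^{-1}(\theta a)\big],\qquad
m_\beta=\frac{(1-a^2)(1-\theta^2)}{1-\theta^2a^2}.$$
The ratio $g_\beta/m_\beta$ equals $\beta$ at $a=0$, and it tends to
$[\theta+\beta(1-\theta^2)]/2$ as $a\to1$. Thus, for every $\beta>0$,
$$\kappa(\beta)\ge\frac{2\beta}{\theta+\beta(1-\theta^2)}>1.$$
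At crossover probability $0.01$, this bound exceeds $4.2$. So two sequences of
codes can have the same limiting mutual information at every noise level in the
family, while their MMSEs at this level differ by a factor of more than four. The
factor is unbounded as the noise vanishes.

The information curve does still locate the threshold effects. The one--sided
derivatives of $I_\nu$ are $\nu_{\beta\pm}(g_\beta)$, and the one--sided limits of
$M_\nu$ are $\nu_{\beta\pm}(m_\beta)$. For $\beta>0$, both $g_\beta$ and $m_\beta$
are strictly concave in $a$. By Strassen's theorem and Jensen's inequality, each
pair of numbers is unequal exactly when $\nu_{\beta-}\ne\nu_{\beta+}$. Hence the
limiting MMSE jumps exactly where the limiting information has a corner, that is,
at a first order phase transition.

\subsection{Example 2 -- Channels with Finite Output Alphabets}

Consider an admissible family with finite output alphabets that satisfies (A3),
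with $W_1$ not noiseless. For the squared error, every interval contains a point
$t$ with $g_t(u)>0$ and $\kappa(t)>1$. Otherwise, (\ref{relation}) would hold on
some interval $[t',t'']$. By (\ref{trade}), $W_{t''}$ would then be equivalent to
$W_{t'}$ together with an AWGN channel of positive SNR. Under the prior $u$, the
law of the conditional mean for that combination has a non--atomic part. For
$W_{t''}$ it has finite support, which is a contradiction. So there is no
interval on which the information curve determines the MMSE.

\subsection{Example 3 -- Other Loss Functions}

The channel that reveals its input with probability $1-e^{-\gamma}$, and erases it
otherwise, is the L\'evy channel with $b=0$ and mass $1/q$ at each vertex of
$\calR$. Its information rate is $H(p)$, the envelope of the logarithmic loss.
For the squared error, this channel has $m_\gamma/g_\gamma=\mathrm{Var}_p\{X\}/H(p)$.
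The ratio tends to zero at the vertices of $\Delta$, so $\kappa=\infty$.

For the Hamming loss and the absolute error, $\phi$ is the minimum of finitely
many linear functions, and it is not linear. By (\ref{second}), every information
rate is twice differentiable in the interior of $\Delta$, so such a $\phi$ is not
an information rate. Thus there is no admissible family with non--vanishing risk
in which the symbol error probability, or the minimum mean absolute error,
determines the information.

\section{Conclusion}

For finite input alphabets and admissible families of channels, we have answered
the two questions of the Introduction:
\begin{enumerate}
\item Single--letter formulas hold for every source. Their only free parameter is
a family of distributions that increases in the convex order, and every such
family is attained by codes.
\item When the risk does not vanish, it determines the information only for a
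L\'evy channel with its own Bayes envelope. For the MMSE, this leaves the AWGN
channel alone. Under (A3), the same holds in the opposite direction.
\end{enumerate}
For the other families that satisfy these conditions, a method that finds the
MMSE of general sources must therefore use more than the information curve, as
the perturbed partition function of \cite{Merhav09} does. Degradedness is
essential to our proof of Theorem \ref{thm:all}, because it supplies the convex
order. We do not know a corresponding characterization for channels that are not
ordered by degradation.

\begin{thebibliography}{99}

\bibitem{AW12}
R.~Atar and T.~Weissman, ``Mutual information, relative entropy, and estimation
in the Poisson channel,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.\ 58, no.\ 3, 2012.

\bibitem{Bergmans73}
P.~P.~Bergmans, ``Random coding theorem for broadcast channels with degraded
components,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.\ 19, no.\ 2, 1973.

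\bibitem{Blackwell53}
D.~Blackwell, ``Equivalent comparisons of experiments,'' {\it Ann.\ Math.\
Statist.}, vol.\ 24, no.\ 2, 1953.

\bibitem{BS13}
R.~Bustin and S.~Shamai, ``MMSE of `bad' codes,'' {\it IEEE Trans.\ Inform.\
Theory}, vol.\ 59, no.\ 2, 2013; arXiv:1106.1017.

\bibitem{CK11}
I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding Theorems for
Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean--square
error in Gaussian channels,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.\ 51,
no.\ 4, 2005.

\bibitem{GSV08}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and conditional mean
estimation in Poisson channels,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.\ 54,
no.\ 5, 2008.

\bibitem{HK13}
J.~Hou and G.~Kramer, ``Informational divergence approximations to product
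distributions,'' {\it Proc.\ Canadian Workshop on Information Theory}, 2013.

\bibitem{JMS85}
A.~Janssen, H.~Milbrodt, and H.~Strasser, {\it Infinitely Divisible Statistical
Experiments}, Lecture Notes in Statistics, vol.\ 27, Springer, 1985.

\bibitem{JVW17}
J.~Jiao, K.~Venkat, and T.~Weissman, ``Relations between information and
estimation in discrete--time L\'evy channels,'' {\it IEEE Trans.\ Inform.\
Theory}, vol.\ 63, no.\ 6, 2017.

\bibitem{MMRU09}
C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke, ``The generalized area
theorem and some of its consequences,'' {\it IEEE Trans.\ Inform.\ Theory},
vol.\ 55, no.\ 11, 2009.

\bibitem{Merhav09}
N.~Merhav, ``Optimum estimation via gradients of partition functions and
information measures: a statistical--mechanical perspective,'' arXiv preprint,
November 2009.

\bibitem{MGS10}
N.~Merhav, D.~Guo, and S.~Shamai, ``Statistical physics of signal estimation in
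Gaussian noise: theory and examples of phase transitions,'' {\it IEEE Trans.\
Inform.\ Theory}, vol.\ 56, no.\ 3, 2010.

\bibitem{Montanari08}
A.~Montanari, ``Estimating random variables from random sparse observations,''
{\it European Trans.\ Telecommunications}, vol.\ 19, 2008.

\bibitem{PV07}
D.~P.~Palomar and S.~Verd\'u, ``Representation of mutual information via input
estimates,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.\ 53, no.\ 2, 2007.

\bibitem{PSS07}
M.~Peleg, A.~Sanderovich, and S.~Shamai, ``On extrinsic information of good
binary codes operating over Gaussian channels,'' {\it European Trans.\
Telecommunications}, vol.\ 18, 2007.

\bibitem{Strassen65}
V.~Strassen, ``The existence of probability measures with given marginals,''
{\it Ann.\ Math.\ Statist.}, vol.\ 36, no.\ 2, 1965.

\bibitem{Verdu10}
S.~Verd\'u, ``Mismatched estimation and relative entropy,'' {\it IEEE Trans.\
Inform.\ Theory}, vol.\ 56, no.\ 8, 2010.

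\end{thebibliography}
\end{document}
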